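# Global Convergence with Order Larger than One of Noise-Free Thompson Sampling and GP-UCB under a Growth Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two standard surrogate algorithms, Thompson sampling and GP-UCB, are proved to converge globally with order larger than one: the best error after $n$ exact evaluations is eventually below $\exp(-\rho^n)$, with an explicit $\rho>1$. No local search, step-size or designed sample is added. The search space is the cube of dimension $d$, and the kernel is Matérn with smoothness $\nu>2$, or Gaussian ($\nu=\infty$). The fitness lies in the Hilbert space of the kernel, has finitely many global minimizers, and grows away from them at least like a power $p<\nu$ of the distance. For $p>\nu$, no algorithm is superlinear on the whole class. For Thompson sampling, the result also holds on almost every sample path of the prior, with order at least $1+(2+o(1))\log d/d^2$ per evaluation. Expected improvement behaves differently. On the above class, with a Matérn kernel and a unique minimizer, its error is at most $\exp(-n^{2\nu/d-o(1)})$, and the exponent $2\nu/d$ is exact unless the minimizer itself is evaluated.

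## Categories and Subject Descriptors

G.1.6 [**Numerical Analysis**]: Optimization—*Global optimization*; F.2.1 [**Analysis of Algorithms and Problem Complexity**]: Numerical Algorithms and Problems

## General Terms

Algorithms, Theory

## 1. INTRODUCTION

A global optimizer must share its evaluations between the unknown parts of the search space and the neighborhood of its best points. Auger, Schoenauer and Teytaud [2] showed that exploration is compatible with superlinear convergence. Their memetic algorithm couples a random search with a quadratic surrogate, fitted on $\Theta(d^2)$ quasi-random points in a ball of prescribed radius, and it has order $3/2$ per generation. They asked how to reach the best compromise between local speed and global exploration, and called for a more realistic exploration mechanism.

In practice, this compromise is often left to a single Gaussian process (kriging) surrogate, used alone [13] or inside an evolutionary algorithm [9]. The next point optimizes a confidence bound (GP-UCB [17]), the expected improvement [13], or a function drawn from the posterior (Thompson sampling [16]). These rules have no step-size, and nothing in them enforces a good interpolation geometry near the optimum.

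The known rates for these rules are far from those of Newton-like methods. For noise-free functions in the Hilbert space of the kernel, Bull [5] bounds the error of expected improvement by $n^{-\min(\nu,1)/d}$, up to logarithms. Iwazaki [12] proves nearly minimax bounds for GP-UCB, polynomial for Matérn kernels and stretched exponential for the Gaussian kernel. Wang et al. [19] study Thompson sampling in the same setting. With assumptions on the shape of the optimum, nearly linear or linear convergence has been proved for modified algorithms that use branch and bound or hierarchical partitions [6, 14]. On the evolutionary side, comparison-based algorithms are at best linear in the number of comparisons [18], and the superlinear convergence of the quasi-Newton evolution strategy [11] is an experimental finding. We know of no earlier proof that one of the three kriging rules converges to the global optimum with order larger than one.

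We prove this for two of them, and disprove it for the third. In the first three items below, the fitness belongs to the Hilbert space of the kernel, has finitely many minimizers, and has growth exponent $p<\nu$.

- GP-UCB and Thompson sampling converge globally with an explicit order larger than one (Theorems 3 and 5).
- At a unique nondegenerate minimum, their guaranteed order per *evaluation* is $1+(2+o(1))\log d/d^2$, against $1+\Theta(1/d^2)$ in [2]. For the Gaussian kernel in dimension one it is $3/2$.
- Expected improvement explores too much. With a Matérn kernel and a unique minimizer, its order is one unless it hits the minimizer exactly, and we find its exact exponent (Theorem 4).
- For Thompson sampling, the order of the second item also holds on almost every sample path of the prior, with no assumption on the optimum (Theorem 5).
- When $p>\nu$, no algorithm is superlinear on the whole class (Theorem 2).

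All the upper bounds come from one determinant. The product of the successive posterior variances is the determinant of the kernel matrix, an identity behind the analysis of [17]. Bounding such products through approximating subspaces is a technique from greedy approximation [7, 20], and determinants for points that cluster at a single scale are studied in [3]. We bound the determinant at all scales around the optimum at once, and compare it with the errors of the algorithm. The comparison is a linear recurrence that forces the number of correct digits to grow geometrically.

These results count evaluations, for fixed $d$, in exact arithmetic. The kernel is fixed, and the auxiliary optimization problems are solved exactly.

Section 2 gives a general criterion for superlinear convergence. Section 3 treats GP-UCB and expected improvement, and Section 4 treats Thompson sampling. The lemmas are proved in Section 5, and Section 6 discusses what remains open.

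## Notations and definitions

**Notations.** The search space is $X=[0,1]^d$, $|\cdot|$ is the Euclidean norm, and $e_i$ is the $i$-th coordinate vector. The letter $Z$ denotes a standard normal variable. Constants $C$ may change from line to line. A set of integers has *lower density* at least $\theta$ if it contains at least $(\theta-o(1))N$ of the first $N$ integers. We write $D_l=\binom{d+l}{d}$ for the number of monomials of degree at most $l$.

**On the kernel.** We fix $\nu\in(2,\infty]$ and $k(x,y)=\int e^{\mathrm i\omega\cdot(x-y)}d\mu(\omega)$. For $\nu<\infty$, the probability measure $\mu$ has a density proportional to $(\omega_0^2+|\omega|^2)^{-\nu-d/2}$ with $\omega_0>0$ (Matérn kernel). For $\nu=\infty$, it is a centered isotropic normal law (Gaussian kernel). In both cases $\int|\omega|^{2s}d\mu<\infty$ for $0\le s<\nu$.

Let $(H,\|\cdot\|)$ be the reproducing kernel Hilbert space, and let $\Phi(x)=k(\cdot,x)$. The space $H$ embeds continuously in $C^2(X)$. The centered Gaussian process with covariance $k$, called the *prior*, has $C^2$ paths.

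Fix a smooth function $\chi:\mathbb R^d\to[0,1]$, equal to 1 for $|x|\le1/2$ and to 0 for $|x|\ge1$. For $\nu<\infty$, $H$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm. Hence
$$\|\chi((\cdot-y)/h)\|\le Ch^{-\nu}\qquad(0<h\le1).\tag{1}$$

**On the surrogate.** For a finite set $Y$, let $\sigma(x|Y)$ be the distance in $H$ from $\Phi(x)$ to the span of $\Phi(Y)$. It decreases when $Y$ grows. Since $\Phi$ is $A$-Lipschitz for some $A\ge1$,
$$\sigma(x|Y)\le\min\{1,A\operatorname{dist}(x,Y)\}.\tag{2}$$
An algorithm evaluates the fitness $f$ at $x_1,x_2,\dots$, where $x_1$ is fixed arbitrarily. *Step $n$* is the choice of $x_{n+1}$. Let $P_n$ be the orthogonal projection on the span of $\Phi(x_1),\dots,\Phi(x_n)$. The surrogate $m_n$ is the element of this span that interpolates $f$ at $x_1,\dots,x_n$, and $\sigma_n(x)=\sigma(x|x_1,\dots,x_n)$. These are the posterior mean and standard deviation. If $f\in H$, then $m_n=P_nf$ and
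$$|f(x)-m_n(x)|=|\langle f,(1-P_n)\Phi(x)\rangle|\le\|f\|\sigma_n(x).\tag{3}$$

**On the order.** Let $f^*=\min_Xf$, let $X^*$ be the set of minimizers, and let $r_n=\min_{i\le n}f(x_i)-f^*$. A run *converges with order at least* $\rho>1$ if, for each $\rho'\in(1,\rho)$, we have $r_n\le\exp(-\rho'^{\,n})$ for all large $n$.

Put $w_l(s)=\min\{1,(s-l)_+\}$, so that $\sum_{l\ge0}w_l(s)=s$. For $0<p<\nu$, let $\rho_p$ be the unique root $\rho>1$ of
$$\sum_{l\ge0}w_l(\nu)\,\rho^{-D_l}=p.\tag{4}$$
It exists, and is continuous in $p$, because the left side decreases continuously from $\nu$ to 0.

For the Gaussian kernel, $\rho_2=3/2$ if $d=1$, and $\rho_2\approx1.20$ if $d=2$. For each $\nu>2$,
$$\rho_2=1+(2+o(1))\frac{\log d}{d^2}\qquad(d\to\infty).$$
Indeed, take $\log\rho=t\log d/d^2$ with $t>0$ fixed. The first two terms of (4) add up to $2-(t+o(1))\log d/d$, and the others add up to $d^{-t/2+o(1)}$. For large $d$, the total is above 2 if $t<2$ and below 2 if $t>2$.

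## 2. FROM OPTIMISM TO FAST GLOBAL CONVERGENCE

We first consider an arbitrary sequence $(x_n)$ in $X$, with one assumption on the fitness and one on the sequence.

**Assumption A.1. Growth.** *The function $f$ is Lipschitz on $X$ and has a finite number $q$ of global minimizers. For some $c,p>0$,*
$$f(x)-f^*\ge c\operatorname{dist}(x,X^*)^p\qquad(x\in X).$$

Any number of non-global local minima is allowed. A $C^2$ function whose global minimizers are interior, with positive definite Hessians, satisfies A.1 with $p=2$.

For $\gamma\in(0,1)$, call step $n$ *$\gamma$-optimistic* if
$$f(x_{n+1})-f^*\le n^\gamma\sigma_n(x_{n+1})^{1-\gamma}.$$
Informally, the error of the new point is explained by the uncertainty of the surrogate at that point. The condition becomes weaker when $\gamma$ increases.

**Assumption A.2. Optimism.** *There is $\theta>0$ such that, for every $\gamma\in(0,1)$, the $\gamma$-optimistic steps have lower density at least $\theta$.*

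**Theorem 1.** *Under A.1 with $p<\nu$, and A.2, the run converges with order at least $\rho_p^{\theta/q}$.*

The proof rests on the following count.

**Lemma 1.** *Let $0<p<\nu$, $1<\rho<\rho_p$ and $a>d/\nu$. There is a constant $C$, depending only on $k,d,p,\rho,a$, with the following property. Let $x^*\in X$, $\beta\ge1$ and $0<\varepsilon\le1/e$. If $z_1,\dots,z_J\in X$ satisfy*
$$|z_i-x^*|\ge\varepsilon,\qquad |z_i-x^*|^p\le\beta\,\sigma(z_i|z_1,\dots,z_{i-1})\tag{5}$$
*for all $i$, then*
$$J\le C\beta^a+\frac{\log\log(1/\varepsilon)}{\log\rho}.$$

PROOF. See Section 5.1.

The first term is the cost of exploration, and the second is the cost of local convergence.

PROOF OF THEOREM 1. We may assume that no $x_n$ is a minimizer. Fix $\rho\in(1,\rho_p)$. Choose $\gamma$ so small that $p'=p/(1-\gamma)$ satisfies $p'<\nu$ and $\rho<\rho_{p'}$, and that $d\gamma/(1-\gamma)<1$.

Among the points produced by $\gamma$-optimistic steps $n<N$, at least $(\theta/q-o(1))N$ have the same nearest minimizer $x^*$. By A.1 and the monotonicity of $\sigma$, they satisfy the second inequality of (5), with exponent $p'$ and $\beta=O(N^{\gamma/(1-\gamma)})$. Let $\varepsilon$ be the minimum of $1/e$ and of their distances to $x^*$. Since $\beta^d=o(N)$, Lemma 1 with $a=d$ gives
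$$\log\log(1/\varepsilon)\ge(\theta/q-o(1))N\log\rho.$$
For large $N$ we thus have $\varepsilon<1/e$, and then $r_N\le C\varepsilon$ because $f$ is Lipschitz. □

Beyond the threshold $p=\nu$, superlinear convergence is impossible.

**Theorem 2.** *Let $\nu<p<\infty$. For every algorithm that uses only values of $f$, randomized or not, there is $f\in H$, satisfying A.1 with this $p$ and $q=1$, such that almost surely $r_n\ge2^{-p}8^{-3pn}$ for all large $n$.*

PROOF. We use a classical construction with nested bumps. Let $R_j=8^{-j}/2$, and let $y_0$ be the center of $X$. Put $y_{j+1}=y_j\pm R_je_1/4$, with independent fair signs. Let $B_j$ be the open ball of center $y_j$ and radius $R_j$. The two candidates for $B_{j+1}$ are disjoint, and both lie within distance $R_j/2$ of $y_j$. Define
$$f(x)=-\sum_{j\ge0}R_j^p\,\chi((x-y_j)/R_j).$$
By (1) and $p>\nu$, the series converges in $H$. All the bumps equal 1 at $x^*=\lim y_j$, and $f-f^*\ge R_j^p$ outside $B_j$. Since $|x-x^*|\le16R_{j+1}$ on $B_j$, A.1 holds.

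At each query $x$, reveal further signs to the algorithm, one at a time, until $x$ lies outside the last known ball. The revealed signs then determine $f(x)$. Each new sign ends the current query with conditional probability at least $1/2$. By the strong law for martingales, at most $3n$ signs are revealed by the first $n$ queries, for all large $n$. These queries lie outside $B_{3n}$, so $r_n\ge R_{3n}^p$. Fubini's theorem gives a fixed sequence of signs for which this holds almost surely. □

## 3. TWO DETERMINISTIC ALGORITHMS

The first rule is GP-UCB, written for minimization.

ALGORITHM 1 (GP-UCB). *Fix $\beta_n\ge1$. For $n=1,2,\dots$:*

1. *Compute $m_n$ and $\sigma_n$.*
2. *Evaluate $f$ at a minimizer $x_{n+1}$ of $m_n-\beta_n\sigma_n$ over $X$.*

**Theorem 3.** *Let $f\in H$ satisfy A.1 with $p<\nu$.*

*(a) If $\beta_n=n^{o(1)}$ and $\beta_n\ge\|f\|$ for all large $n$, then Algorithm 1 converges with order at least $\rho_p^{1/q}$.*

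*(b) Let $\beta_n=\beta\ge\|f\|$ be constant, and let $1<\rho<\rho_p$. For each $\varepsilon\in(0,1/e]$, the whole infinite run contains at most*
$$C+q\,\frac{\log\log(1/\varepsilon)}{\log\rho}$$
*evaluations at distance at least $\varepsilon$ from $X^*$. Here $C$ depends only on $k,d,p,c,q,\beta,\rho$. In particular, $\sum_n(f(x_n)-f^*)<\infty$.*

PROOF. Let $x^*\in X^*$ and $\beta_n\ge\|f\|$. By (3),
$$f(x_{n+1})-2\beta_n\sigma_n(x_{n+1})\le(m_n-\beta_n\sigma_n)(x_{n+1})\le(m_n-\beta_n\sigma_n)(x^*)\le f^*.$$
In case (a), A.2 therefore holds with $\theta=1$, and Theorem 1 applies. In case (b), group the points $x_2,x_3,\dots$ according to their nearest minimizer, and apply Lemma 1 to each group. The number of errors larger than $t$ is then $O(\log\log(1/t))$ as $t\to0$. This is integrable, so the errors are summable. □

The choice $\beta_n=\log(n+2)$ needs no knowledge of $f$. For the Gaussian kernel, the functions of $H$ are analytic, so the Łojasiewicz inequality gives A.1 for some $p$ as soon as $X^*$ is finite. The order is then larger than one, however degenerate the minima are.

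ALGORITHM 2 (EXPECTED IMPROVEMENT). *For $n=1,2,\dots$:*

1. *With $y_n=\min_{i\le n}f(x_i)$, compute $\mathrm{EI}_n(x)=\mathbb E\,(y_n-m_n(x)+\sigma_n(x)Z)_+$.*
2. *Evaluate $f$ at a maximizer $x_{n+1}$ of $\mathrm{EI}_n$ over $X$.*

**Theorem 4.** *Let $f\in H$ satisfy A.1 with $p<\nu$, and run Algorithm 2.*

*(a) For each $b\in(0,2\nu/d)$, $r_n\le\exp(-n^b)$ for all large $n$.*

*(b) Assume that $\nu<\infty$, that $q=1$, and that no $x_n$ is the minimizer. Then, for some $C$, $r_n\ge\exp(-Cn^{2\nu/d})$ for infinitely many $n$. Hence*
$$\liminf_{n\to\infty}\frac{\log\log(1/r_n)}{\log n}=\frac{2\nu}{d}.$$

PROOF. We start with two inequalities of Bull [5], and recall their proof. Let $B=\|f\|+1$ and $I_n(x)=(y_n-f(x))_+$. By (3),
$$|\mathrm{EI}_n-I_n|\le B\sigma_n.\tag{6}$$
At a minimizer, $I_n(x^*)=r_n$ and $\mathrm{EI}_n(x^*)\ge\sigma_n(x^*)\,\mathbb E(Z-B)_+$. With (6), this gives a constant $\kappa>0$ such that
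$$\mathrm{EI}_n(x_{n+1})\ge\mathrm{EI}_n(x^*)\ge\kappa r_n.\tag{7}$$

*(a)* A single step need not be optimistic, so we consider pairs of steps. Fix $N$ with $r_N>0$, put $L=\log(2+1/r_N)$, and let $n\le N-2$. Let $z$ be one of $x_{n+1},x_{n+2}$ at which $\sigma_n$ is largest.

If $r_{n+2}<r_{n+1}$, then
$$r_{n+1}-r_{n+2}=I_n(x_{n+2})-I_n(x_{n+1})\le2B\sigma_n(z),$$
by (6) and because $x_{n+1}$ maximizes $\mathrm{EI}_n$. The bound $r_{n+1}-r_{n+2}\le2B\sigma_n(z)$ is trivial otherwise. Now (6) and (7) at step $n+1$ give
$$\kappa r_{n+1}\le r_{n+1}-r_{n+2}+B\sigma_{n+1}(x_{n+2})\le3B\sigma_n(z).\tag{8}$$

Write $z=x_{t+1}$, with $t\in\{n,n+1\}$. Then
$$f(z)-f^*=r_{t+1}+(f(z)-y_t)_+,$$
and (8) bounds the first term. Suppose that $f(z)>y_t$. Then $\sigma_t(z)>0$ by (6) and (7). Put $u=(m_t(z)-y_t)/\sigma_t(z)$. If $u>0$, then
$$\kappa r_N\le\mathrm{EI}_t(z)\le\mathbb E(Z-u)_+\le e^{-u^2/2}.$$
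Thus $u\le C\sqrt L$, whatever its sign. Also $f(z)-y_t\le(B+u)\sigma_t(z)$ by (3). In all cases,
$$f(z)-f^*\le C\sqrt L\,\sigma_n(z).$$

Select one such point $z$ for each odd $n\le N-2$. The points selected before it belong to $\{x_1,\dots,x_n\}$. At least $(N-2)/(2q)$ selected points share a nearest minimizer. They satisfy (5) with $\beta=C\sqrt L$ and $\varepsilon=\min\{1/e,r_N/C\}$. For each $a>d/\nu$, Lemma 1 gives $N\le CL^{a/2}$. This proves (a).

*(b)* The cube contains a ball of radius at least $n^{-1/d}/C$ that avoids $x_1,\dots,x_n$. Let $x$ be its center. Applying (3) to a bump supported in this ball, and using (1), we get $\sigma_n(x)\ge n^{-\nu/d}/C$. With $\Omega=\max_Xf-f^*$,
$$\mathrm{EI}_n(x_{n+1})\ge\mathrm{EI}_n(x)\ge\sigma_n(x)\,\mathbb E\big(Z-B-\Omega/\sigma_n(x)\big)_+\ge\exp(-Cn^{2\nu/d}).$$
By (a), $r_{n+1}<r_n$ for infinitely many $n$. For such $n$, both $x_{n+1}$ and the previous best point lie within $(r_n/c)^{1/p}$ of the minimizer. By (2) and (6), $\mathrm{EI}_n(x_{n+1})\le r_n+Cr_n^{1/p}$. Comparing the two bounds proves (b). □

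Case (b) does occur, for any deterministic way of breaking ties. Start from a function of $H$ with a unique interior minimizer and a positive definite Hessian there. Whenever the new point is a critical point, add a smooth bump that vanishes at all the evaluated points and has a nonzero gradient at the new one. If the bumps are small enough and decrease fast enough, the limit function produces the same run, keeps a unique nondegenerate interior minimizer, and has no critical point among the $x_n$.

For the common choice $\nu=5/2$, the exponent is $5/d$. Under the hypotheses of (b), expected improvement is then faster than linear for $d\le4$, and fails to be linear for $d\ge6$.

## 4. THOMPSON SAMPLING

The last algorithm has no parameter besides the kernel. It can be seen as an estimation of distribution algorithm, whose offspring follows the posterior law of the optimum.

ALGORITHM 3 (THOMPSON SAMPLING). *For $n=1,2,\dots$:*

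1. *Draw an independent path of the prior, and subtract its interpolant at $x_1,\dots,x_n$. Call the result $\zeta_n$.*
2. *Form the posterior sample $g_n=m_n+\zeta_n$.*
3. *Evaluate $f$ at the lexicographically first minimizer $x_{n+1}$ of $g_n$ over $X$.*

**Assumption A.3. Nondegeneracy.** *The function $f$ is $C^2$ and satisfies A.1 with $q=1$ and $p=2$. At its minimizer, $\partial_if(x^*)\neq0$ whenever $x_i^*\in\{0,1\}$.*

**Theorem 5.** *The following statements about Algorithm 3 hold almost surely.*

*(a) If $f\in H$ satisfies A.1 with $p<\nu$, the order is at least $\rho_p^{1/(2q)}$.*

*(b) If $f\in H$ satisfies A.3, the order is at least $\rho_2$.*

*(c) If $f$ is a sample path of the prior, independent of the draws of the algorithm, the order is at least $\rho_2$.*

Let $\mathcal F_n$ be the $\sigma$-field generated by the first $n$ points and their values. Given $\mathcal F_n$, the process $\zeta_n$ is centered Gaussian. The standard deviation of $\zeta_n(x)$ is $\sigma_n(x)$, and that of $\partial_i\zeta_n(x)$ is
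$$\tau_{n,i}(x)=\|(1-P_n)\partial_i\Phi(x)\|\le A.$$
In case (c), $f$ and $g_n$ have the same law given $\mathcal F_n$.

Fix $\gamma\in(0,1/4]$. Call a function $u$ *$n$-regular* if, everywhere on $X$ and for all $i$,
$$|u|\le(\log n)\,\sigma_n^{1-\gamma},\qquad|\partial_iu|\le(\log n)\,\tau_{n,i}^{1-\gamma},\qquad|\nabla^2u|\le\log n.$$
The last norm is the operator norm. We use three lemmas, proved in Section 5.

**Lemma 2.** *In each case of Theorem 5, almost surely, $\zeta_n$ and $f-m_n$ are $n$-regular for all large $n$.*

The next lemma plays the role of the quasi-random design of [2]. It shows that the algorithm rarely selects a point where the uncertainty of the value is much smaller than the squared uncertainty of the slope. Let $W_{n,i}$ be the set of $x\in X$ whose $i$-th coordinate lies in $[1/\log n,\,1-1/\log n]$ and which satisfy
$$\tau_{n,i}(x)^2>n^\gamma\sigma_n(x)^{1-2\gamma}.$$

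**Lemma 3.** *For all large $n$ and all $i$,*
$$\mathbb P\Big(\sup_X|\nabla^2m_n|\le2\log n,\ \ \zeta_n\text{ is $n$-regular},\ \ x_{n+1}\in W_{n,i}\Big)\le Cn^{-\gamma/2}(\log n)^{3/2}.$$

**Lemma 4.** *Almost every sample path of the prior satisfies A.3.*

PROOF OF THEOREM 5(a). As in [1], we use the steps at which the sample goes below the optimal value. Let $O_n$ be the event $\min_Xg_n\le f^*$. On $O_n$, for large $n$, Lemma 2 gives
$$f(x_{n+1})-f^*\le(f-g_n)(x_{n+1})\le2(\log n)\,\sigma_n(x_{n+1})^{1-\gamma},$$
so step $n$ is $\gamma$-optimistic. For any $x^*\in X^*$, (3) gives
$$\mathbb P(O_n|\mathcal F_n)\ge\mathbb P(g_n(x^*)\le f^*|\mathcal F_n)\ge\mathbb P(Z\ge\|f\|).$$
By the strong law for martingales, A.2 holds with $\theta=\mathbb P(Z\ge\|f\|)$. Theorem 1 then shows that some minimizer $x^*$ lies in the closure of $\{x_n\}$.

Let $P_\infty$ be the projection on the closed span of all the $\Phi(x_n)$. It fixes $\Phi(x^*)$, so (3) improves to
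$$|f(x^*)-m_n(x^*)|\le\|(P_\infty-P_n)f\|\,\sigma_n(x^*).$$
The first factor tends to zero, hence $\liminf\mathbb P(O_n|\mathcal F_n)\ge1/2$. So A.2 holds with $\theta=1/2$, and Theorem 1 concludes. □

PROOF OF THEOREM 5(b) AND (c). By Lemma 4, A.3 holds in both cases. We show that the $3\gamma$-optimistic steps have density one almost surely. Letting $\gamma\to0$ along a sequence then gives A.2 with $\theta=1$, and Theorem 1 applies.

"For most $n$" will mean outside a set of density zero. By Kronecker's lemma, if events $E_n$ satisfy $\sum\mathbb P(E_n)/n<\infty$, then almost surely $E_n$ fails for most $n$. By Lemma 2, we may assume that $\zeta_n$ and $f-m_n$ are $n$-regular. For large $n$, this implies $|\nabla^2m_n|\le2\log n$ and $|\nabla^2g_n|\le3\log n$.

*Step 1: most points are close to $x^*$.* If $\sigma_t(x_{t+1})>\eta$, then by (2) $x_{t+1}$ is at distance more than $\eta/A$ from all earlier points. So at most $C\eta^{-d}$ steps $t$ have this property. With $\eta=N^{-1/(2d)}$, this number is $O(\sqrt N)$. Hence $\sigma_n(x_{n+1})\le n^{-1/(2d)}$ for most $n$.

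We claim that $\sigma_n(x^*)\le2n^{-1/(2d)}$ for all large $n$. In case (b), this follows from part (a) and (2). In case (c), we use, as in [16], that $x^*$ and $x_{t+1}$ have the same law given $\mathcal F_t$. With the same $\eta$,
$$\mathbb P(\sigma_N(x^*)>\eta)\le\frac1N\sum_{t=1}^N\mathbb P(\sigma_t(x^*)>\eta)=\frac1N\sum_{t=1}^N\mathbb P(\sigma_t(x_{t+1})>\eta)\le\frac C{\sqrt N}.$$
The Borel–Cantelli lemma along the powers of two, and the monotonicity of $\sigma_n$, give the claim.

Since $g_n(x_{n+1})\le g_n(x^*)$,
$$c\,|x_{n+1}-x^*|^2\le f(x_{n+1})-f^*\le2(\log n)\big(\sigma_n(x_{n+1})^{1-\gamma}+\sigma_n(x^*)^{1-\gamma}\big).$$
As $\gamma\le1/4$, we obtain for most $n$
$$|x_{n+1}-x^*|\le n^{-1/(6d)}.\tag{9}$$

*Step 2: most points lie on the face of $x^*$.* Let $I=\{i:0<x_i^*<1\}$. Suppose that $n$ is large, that (9) holds, and that $x_{n+1}$ and $x^*$ differ in a coordinate $i\notin I$. This coordinate of $x_{n+1}$ then lies in $(0,1)$, so $\partial_ig_n(x_{n+1})=0$. Therefore
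$$|\partial_ig_n(x^*)|\le3n^{-1/(6d)}\log n.\tag{10}$$
Moreover, $\partial_if(x^*)\ne0$ and $|\partial_i(f-g_n)(x^*)|\le2(\log n)\tau_{n,i}(x^*)^{1-\gamma}$. For large $n$, this forces
$$\tau_{n,i}(x^*)\ge(\log n)^{-2}.\tag{11}$$
Given $f$ and $\mathcal F_n$, the variable $\partial_ig_n(x^*)$ is Gaussian with standard deviation $\tau_{n,i}(x^*)$. So (10) and (11) hold together with probability at most $3n^{-1/(6d)}(\log n)^3$. Hence, for most $n$, $x_{n+1}$ and $x^*$ agree in all the coordinates outside $I$.

*Step 3: most steps are optimistic.* If $I$ is empty, then $x_{n+1}=x^*$ for most $n$. Otherwise, quadratic growth implies that the restriction of $f$ to the face has a positive definite Hessian at $x^*$. On that face and near $x^*$, we thus have
$$f-f^*\le C\sum_{i\in I}(\partial_if)^2.$$
Let $i\in I$. By (9), for most $n$ the $i$-th coordinate of $x_{n+1}$ lies in $[1/\log n,1-1/\log n]$, and so $\partial_ig_n(x_{n+1})=0$. By Lemma 3, $x_{n+1}\notin W_{n,i}$ for most $n$. For such $n$,
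$$\partial_if(x_{n+1})^2\le4(\log n)^2\tau_{n,i}(x_{n+1})^{2(1-\gamma)}\le4(\log n)^2\,n^\gamma\sigma_n(x_{n+1})^{1-3\gamma}.$$
Summing over $I$ gives $f(x_{n+1})-f^*\le n^{3\gamma}\sigma_n(x_{n+1})^{1-3\gamma}$ for most $n$. □

## 5. THE DETAILED PROOFS OF THE LEMMAS

### 5.1 Proof of Lemma 1

We first bound the determinant.

**Lemma 5** (A MULTISCALE VOLUME BOUND). *For $0<s<\nu$, there is $A_s\ge1$ with the following property. Let $z_1,\dots,z_j,y\in\mathbb R^d$ satisfy $|z_i-y|\le R_i$, where $0<R_i\le1$. Let $S_t$ be the sum of the $t$ smallest numbers among the $\log(1/R_i)$, with $S_t=0$ for $t\le0$. Then*
$$\prod_{i=1}^j\sigma(z_i|z_1,\dots,z_{i-1})\le A_s^j\exp\Big(-\sum_{l\ge0}w_l(s)\,S_{j-D_l}\Big).$$

PROOF. Identify $\Phi(x)$ with the function $\omega\mapsto e^{\mathrm i\omega\cdot x}$ in $L^2(\mu)$, seen as a real Hilbert space. This preserves inner products. Let $K=\lceil s\rceil-1$. For $0\le l\le K$, let $V_l$ be the real span of the functions $(\mathrm i\omega)^\alpha e^{\mathrm i\omega\cdot y}$ with $|\alpha|\le l$. These spaces are nested, and $\dim V_l\le D_l$.

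The remainder of the Taylor expansion of $e^{\mathrm it}$ at degree $l$ is at most $2|t|^v$ for each $v\in[l,l+1]$. The moment condition on $\mu$ therefore gives
$$\operatorname{dist}(\Phi(z_i),V_l)\le CR_i^{\min(l+1,s)}.$$
Decompose $\Phi(z_i)=u_{i,0}+\dots+u_{i,K+1}$ orthogonally, along $V_0$, $V_1\ominus V_0$, …, $V_K\ominus V_{K-1}$ and $V_K^\perp$. Then $\|u_{i,l}\|\le CR_i^{\min(l,s)}$.

By Gram–Schmidt, the product to be bounded is the volume $\|\Phi(z_1)\wedge\dots\wedge\Phi(z_j)\|$. Expand the exterior product into $(K+2)^j$ terms $u_{1,l_1}\wedge\dots\wedge u_{j,l_j}$. A term vanishes if more than $D_l$ of its factors lie in $V_l$. So in a nonzero term, for each $l\le K$, at least $j-D_l$ of the indices $l_i$ exceed $l$. Since $\min(l_i,s)=\sum_{l<l_i}w_l(s)$,
$$\sum_i\min(l_i,s)\log\frac1{R_i}=\sum_{l=0}^Kw_l(s)\sum_{i:\,l_i>l}\log\frac1{R_i}\ge\sum_{l=0}^Kw_l(s)S_{j-D_l}.$$
The norm of each term is at most the product of the norms of its factors. The lemma follows with $A_s=C(K+2)$. □

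We now prove Lemma 1. Choose $\bar\rho\in(\rho,\rho_p)$. By (4) and monotone convergence, there are $s<\nu$ and $\delta>0$ such that $d/s<a$ and
$$\sum_lw_l(s)\,\bar\rho^{-D_l}\ge p+\delta.\tag{12}$$
In particular, $s>p$. Put $D=D_{\lceil s\rceil-1}$ and $b_0=1+\delta^{-1}\log(A_s\beta)$. Call a point *near* if it lies within $e^{-b_0}$ of $x^*$, and *far* otherwise. Because $\sigma$ is monotone, every subsequence of $(z_i)$ satisfies (5).

*Near points.* Let $M$ be their number, and assume $M\ge1$. Let $b_1\le\dots\le b_M$ be the sorted values of $\log(1/|z_i-x^*|)$ on these points, and let $S_j=b_1+\dots+b_j$. For $j\le M$, consider the $j$ points that correspond to $b_1,\dots,b_j$, in their original order. Multiply their inequalities (5), and apply Lemma 5 with $y=x^*$ and $R_i=|z_i-x^*|$. Taking logarithms,
$$\sum_lw_l(s)S_{j-D_l}\le pS_j+j\log(A_s\beta)\le(p+\delta)S_j.\tag{13}$$
The last inequality uses $S_j\ge jb_0$.

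We claim that $S_j\ge\bar\rho^{\,j-D}$ for $1\le j\le M$. For $j\le D$, this holds because $S_j\ge1$. For $j>D$, it follows by induction from (12) and (13). Thus
$$\bar\rho^{\,M-D}\le S_M\le M\log(1/\varepsilon).$$
Since $\rho<\bar\rho$, we get $\rho^M\le C\log(1/\varepsilon)$. Hence $M\le C+\log\log(1/\varepsilon)/\log\rho$.

*Far points.* They lie in $O(\log2\beta)$ dyadic shells $R/2<|z-x^*|\le R$, with $e^{-b_0}\le R\le\sqrt d$. Consider a shell that contains some of them. By (5), the conditional standard deviation of each of its points is at least $\eta=(R/2)^p/\beta$, so $\eta\le1$. Define $h\in(0,1)$ by $A_sh^s=\eta/e$.

Suppose that a ball of radius $h$ contains $j>D$ points of the shell. Lemma 5, with all the $R_i$ equal to $h$, gives $\eta^j\le A_s^jh^{s(j-D)}$. Hence
$$j\le D\log(eA_s/\eta)=O(\log2\beta).$$
The shell is covered by $O((1+R/h)^d)$ such balls. Since $p<s$,
$$R/h=O(\beta^{1/s}R^{1-p/s})=O(\beta^{1/s}).$$
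The number of far points is therefore $O(\beta^{d/s}(\log2\beta)^2)=O(\beta^a)$. □

### 5.2 Proof of Lemma 2

Condition on $\mathcal F_n$. Let $\xi$ be $\zeta_n$, or one of its partial derivatives of order at most two, and let $v(x)$ be the standard deviation of $\xi(x)$. Conditioning reduces variances, and $\nu>2$. So there are constants $C_0$ and $\alpha>0$, independent of $n$ and of the data, such that
$$v\le C_0,\qquad\operatorname{Var}(\xi(x)-\xi(y))\le C_0^2|x-y|^{2\alpha}.$$

For $j\ge0$, let $X_j=\{v\le2^{-j}C_0\}$. Dudley's entropy bound [15] gives $\mathbb E\sup_{X_j}|\xi|\le C2^{-j}\sqrt{j+1}$. By Gaussian concentration [15], for $t\ge0$, this supremum exceeds its mean by more than $2^{-j}C_0(t+j)$ with probability at most $2e^{-(t+j)^2/2}$.

Sum over $j$. Outside an event of probability at most $Ce^{-t^2/2}$, we get $|\xi|\le C2^{-j}(1+t+j)$ on every $X_j$. This implies $|\xi|\le C(1+t)v^{1-\gamma}$ on all of $X$, including the zeros of $v$. So $\zeta_n$ fails to be $n$-regular with probability at most $C\exp(-(\log n)^2/C)$, and the Borel–Cantelli lemma applies.

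In case (c), $f-m_n$ has the same conditional law as $\zeta_n$, and the same argument applies to it. If $f\in H$, the Cauchy–Schwarz inequality bounds the corresponding derivative of $f-m_n$ by $\|f\|v$, as in (3). This gives $n$-regularity for large $n$. □

### 5.3 Proof of Lemma 3

Condition on $\mathcal F_n$, and assume that $|\nabla^2m_n|\le2\log n$ on $X$. For $j\ge0$, put $t_j=2^{-j}A$, and let $W^j$ be the part of $W_{n,i}$ where $t_j/2<\tau_{n,i}\le t_j$. These sets cover $W_{n,i}$.

Take $n$ so large that $A^2n^{-\gamma}\le1$. Since $(1-\gamma)/(1-2\gamma)\ge1+\gamma$, every $n$-regular function is bounded in absolute value on $W^j$ by
$$\delta_j=(\log n)\,(t_j^2n^{-\gamma})^{1+\gamma}.$$
For large $n$, we have $\sqrt{\delta_j}\le1/\log n$ for all $j$.

Let $\pi_j$ be the conditional probability that $\zeta_n$ is $n$-regular and $x_{n+1}\in W^j$. Draw two independent posterior samples $g$ and $g'$, with selected minimizers $x$ and $x'$. With probability $\pi_j^2$, this event holds for both. In that case $|g-g'|\le2\delta_j$ on $W^j$, and so
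$$g'(x)\le g(x)+2\delta_j\le g(x')+2\delta_j\le\min_Xg'+4\delta_j.$$
Both points $x\pm\sqrt{\delta_j}\,e_i$ belong to $X$, and $|\nabla^2g'|\le3\log n$. Taylor's formula at these two points gives, for large $n$,
$$|\partial_ig'(x)|\le\big(4+\tfrac32\log n\big)\sqrt{\delta_j}\le2(\log n)\sqrt{\delta_j}.\tag{14}$$

On the other hand, given $g$ with $x\in W^j$, the variable $\partial_ig'(x)$ is Gaussian with standard deviation at least $t_j/2$. So (14) has conditional probability at most $4(\log n)\sqrt{\delta_j}/t_j$. It follows that
$$\pi_j^2\le\pi_j\cdot4(\log n)\sqrt{\delta_j}/t_j,\qquad\text{hence}\qquad\pi_j\le4(\log n)^{3/2}n^{-\gamma/2}t_j^\gamma.$$
Summing over $j$ proves the lemma. □

### 5.4 Proof of Lemma 4

We use a classical perturbation argument. Let $\psi(x)=k(x,0)$ if $\nu=\infty$, and $\psi(x)=e^{-|x|^2}$ otherwise. The components of $\Psi(x)=\psi(x)(1,x)\in\mathbb R^{d+1}$ belong to $H$. Since $x$ is recovered from ratios of these components, $|\Psi(x)-\Psi(y)|\ge|x-y|/C$ on $X$.

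For a fixed continuous $f$, the function $F(t)=\min_X(f+t\cdot\Psi)$ is concave and Lipschitz on $\mathbb R^{d+1}$. By Alexandrov's theorem [10], it has a second-order expansion at almost every $t$. At such a $t$, there are $v$ and $M>0$ with $F(t+u)\ge F(t)+v\cdot u-M|u|^2$ for all $u$. Thus, for every $x\in X$,
$$f(x)+t\cdot\Psi(x)\ge\sup_u\big(F(t+u)-u\cdot\Psi(x)\big)\ge F(t)+\frac{|v-\Psi(x)|^2}{4M}.$$
So $f+t\cdot\Psi$ has a unique minimizer, with quadratic growth.

Now let $f$ be a path of the prior. By Fubini's theorem, this property of $f+t\cdot\Psi$ holds almost surely for some fixed $t$. By the Cameron–Martin theorem [4], a shift by an element of $H$ preserves the null sets of the prior. Hence $f$ itself has the property almost surely.

It remains to check the boundary condition. Consider a face with set of free coordinates $I$, and let $i\notin I$. If $x^*$ is in the relative interior of this face and $\partial_if(x^*)=0$, then the field $G=(\partial_jf)_{j\in I\cup\{i\}}$ has a zero on the face. The law of $G(x)$ is a nondegenerate Gaussian on $\mathbb R^{|I|+1}$, and does not depend on $x$.

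Cover the face by $O(h^{-|I|})$ balls of radius $h$ centered on it. On the event $\sup_X|\nabla^2f|\le M$, a zero forces $|G|\le Mh$ at one of the centers. This has probability $O(h^{-|I|}(Mh)^{|I|+1})$. Let $h\to0$, and then $M\to\infty$. There are finitely many faces, so the lemma follows. □

## 6. DISCUSSION AND CONCLUSIONS

Under a growth condition, global convergence with order larger than one does not require a separate local algorithm. GP-UCB and Thompson sampling obtain it from their own uncertainty estimates. For GP-UCB with a constant confidence level, exploration costs a fixed number of evaluations, which is added to the $O(\log\log(1/\varepsilon))$ cost of local convergence.

Expected improvement shows that this is not automatic. As its error $r_n$ decreases, it behaves like a confidence bound with $\beta\approx\sqrt{\log(1/r_n)}$. With a Matérn kernel, the exploration term of Lemma 1 then dominates, and each gain in accuracy must be paid for by a finer covering of the whole cube.

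Several questions remain open. The orders in Theorems 3 and 5 are lower bounds, and we have not shown that they are exact. The borderline case $p=\nu$ is not treated, and neither are GP-UCB and expected improvement on sample paths. Our bound on the exploration cost comes from covering the cube, so it grows at least exponentially with $d$. Finally, the kernel matrices become very ill-conditioned as the points cluster, a known difficulty of kernel interpolation [8]. The proofs do not cover the fixed regularization that implementations often add to the diagonal. Finding how fast it must decrease to preserve the order would be a useful next step.
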